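# Jacobian-free backpropagation trains deep equilibrium models at a rate independent of the readout's condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacobian-free backpropagation (JFB) is the cheapest way to train a deep equilibrium model (DEQ), and it is usually analyzed as an approximation to the exact gradient. We prove that it can need arbitrarily fewer updates than the exact gradient. We consider DEQs with a trainable linear feedback path, whose state is observed through a fixed readout under squared loss. Let $\kappa$ be the condition number of this loss in the state. For linear DEQs, JFB with a large, capped, linearly decaying step size reaches accuracy $\varepsilon$ in $\mathrm{poly}\cdot\log(1/\varepsilon)$ updates, where the polynomial does not involve $\kappa$. Under the same step-size rule, exact implicit differentiation and every Neumann truncation with two or more terms need $\Omega(\sqrt\kappa)$ updates, however the base step size is tuned. For nonlinear DEQs with vector states, we prove a $\kappa$-free error bound from every initialization, allowing noisy labels, multiple equilibria, and inexact forward solves. With exact solves and an identifiable target, convergence is exponential along most iterates, again at a rate free of $\kappa$.

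## 1 Introduction

A deep equilibrium model (Bai et al., 2019) maps an input $x$ to a solution of $y=g(x,y)$. Its exact gradient contains the inverse of $I-\partial_y g$, which practitioners often replace by a few terms of the Neumann series. Keeping only the first term gives Jacobian-free backpropagation (Fung et al., 2022). The usual justification is that, for a sufficiently contractive model, this update stays close enough to the gradient to decrease the loss.

Dandapanthula and Ramdas (2025) analyzed the resulting dynamics. They found a matrix conservation law for linear DEQs. For a scalar state, they showed that a second Neumann term can stop training where JFB succeeds, and that all truncations converge locally for a single nonlinear neuron. They left nonlinear vector states and inexact forward solves open. Their example suggests that closeness to the gradient is the wrong measure of a backward rule, and it leads to three questions:

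- **Q1:** Can JFB be fundamentally faster than the exact gradient, measured in parameter updates?
- **Q2:** Does JFB converge globally for nonlinear DEQs with vector states, even when the forward solves are inexact?
- **Q3:** Which other Neumann truncations share this behavior?

We answer them for models with a trainable linear feedback path. Multiplying the equilibrium equation on the left by an invertible matrix leaves its solutions unchanged. The Hessian of the loss enters the JFB update through exactly such a multiplication, so it can be moved from the dynamics into the initial condition. A large step size makes that initial condition bounded, and the conservation law then forces convergence. Every longer backward expansion breaks this symmetry.

Section 2 describes the model and the algorithm. Section 3 states the convergence results, first for linear and then for nonlinear models. Section 4 treats the other backward rules. All proofs are in Appendices A–C.

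### 1.1 Contributions

- For linear DEQs, JFB converges exponentially along most iterates, at an inverse polynomial rate that does not depend on the readout (Theorem 2).
- For nonlinear vector-state DEQs, we bound the cumulative error from any initialization, with no stability assumption on the trained model (Theorem 3). Neither label noise nor a fixed solver tolerance creates an error floor.
- For identifiable nonlinear targets, we prove global exponential convergence along most iterates, uniformly over readouts (Theorem 5).
- The exact gradient and all truncations other than JFB need $\Omega(\sqrt\kappa)$ updates, already for a two-dimensional linear state (Theorem 7).

These results count parameter updates. We discuss the cost of the forward solves in Section 5.

### 1.2 Related work

**Training dynamics of DEQs.** Kawaguchi (2021) and Wu et al. (2024) study linear implicit models, and Ling et al. (2023) study overparameterized nonlinear ones, all with exact gradients. Our starting point is the conservation law of Dandapanthula and Ramdas (2025), which they prove for the exact gradient and, with a scalar state, for Neumann truncations. Their convergence theorems use small steps. The Pencil-DEQ paper (2026) also observes that left multiplication preserves equilibria, and studies its effect on forward solvers.

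**Approximate backpropagation.** Fung et al. (2022) and Geng et al. (2021) give conditions under which truncated rules are descent directions. Bolte et al. (2023), Davy et al. (2025), and Movahedi et al. (2026) bound the distance to the exact gradient under contraction. We know of no earlier result in which a truncated rule removes a condition number from the convergence rate.

**Perceptron arguments.** The proof of Theorem 3 follows the two-potential argument of Novikoff (1962). Choosing a prediction that makes the next update orthogonal to the accumulated ones is the principle of defensive forecasting (Vovk et al., 2005; Perdomo and Recht, 2025). A DEQ's forward solve does this automatically. Our assumption on the target resembles the positive-real condition for recursive identification (Ljung, 1977). What we add is the elimination of the readout, the exponential rates, and the separation from the other backward rules.

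**Acceleration by parameterization.** Arora et al. (2018) argued that depth can precondition gradient descent. Normalization layers permit arbitrary step sizes (Arora et al., 2019) and can improve the effective condition number of least squares by removing one direction (Cai et al., 2019). Those guarantees still depend on the conditioning of the loss.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product. The average over the batch used at time $t$ is $\widehat{\mathbb E}_t$. In full-batch training, it is the expectation under a fixed empirical or population distribution.

## 2 Background

Fix a measurable feature map $\phi:\mathcal X\times\mathbb R^m\to\mathbb R^p$ that is continuous in its second argument. We train both matrices in the model

$$y=g_\Gamma(x,y):=\Gamma_1\,\phi(x,y)+\Gamma_2\,y,\qquad \Gamma_1\in\mathbb R^{m\times p},\quad \Gamma_2\in\mathbb R^{m\times m}.$$

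The choice $\phi(x,y)=x$ gives the linear DEQ of Dandapanthula and Ramdas (2025). The choice $\phi(x,y)=(x,\tanh y)$ gives a fully connected tanh DEQ, written in its preactivations, with an added linear feedback path.

The loss on an example $(x,Y)$ is $\frac12|Cy-Y|^2$, where the readout $C$ is fixed and has full column rank. For instance, $C$ may be the measurement operator of an inverse problem. Put

$$F=C^\top C,\qquad C^\dagger=F^{-1}C^\top,\qquad \kappa=\lambda_{\max}(F)/\lambda_{\min}(F).$$

At time $t$, the forward solver returns a state $y_t=y_t(x)$. Write $\phi_t=\phi(x,y_t)$ and $z_t=(y_t,-\phi_t)\in\mathbb R^{m+p}$. The JFB update is

$$\begin{aligned}\Gamma_1(t+1)&=\Gamma_1(t)-\eta h_t\,\widehat{\mathbb E}_t\big[C^\top(Cy_t-Y)\,\phi_t^\top\big],\\ \Gamma_2(t+1)&=\Gamma_2(t)-\eta h_t\,\widehat{\mathbb E}_t\big[C^\top(Cy_t-Y)\,y_t^\top\big].\end{aligned}\tag{1}$$

Here $\eta>0$ is the base step size and

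$$h_t=\alpha_t\min\Big\{1,\ \frac{\tau}{\widehat{\mathbb E}_t|z_t|^2}\Big\},\qquad \alpha_t\in[1/2,1].\tag{2}$$

The scalar cap shortens the step when the activations exceed a threshold $\tau$. It is inactive near the target under our assumptions.

For the exponential rates we use *linear decay with $N$ cycles of length $L$*. This means that there are $T=NL$ steps and

$$1-\frac{j+1}{2L}\le\alpha_{iL+j}\le 1-\frac{j}{2L},\qquad 0\le i<N,\quad 0\le j<L.\tag{3}$$

Any choice within these intervals is allowed.

By *exact solves* we mean that $I-\Gamma_2(t)$ is invertible and $y_t$ is any measurable choice of equilibria. For bounded $\phi$, equilibria then exist by Brouwer's theorem. Invertibility is easy to maintain. Given an invertible iterate, $\det(I-\Gamma_2(t+1))$ is a nonzero polynomial in $\alpha_t$, so drawing $\alpha_t$ uniformly from its interval avoids singularity almost surely.

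## 3 Jacobian-free backpropagation for deep equilibrium models

All of our upper bounds use the following change of variables.

**Lemma 1 (Eliminating the readout).** *Let*

$$M_t=[A_t,\ B_t]:=(\eta F)^{-1}\,[\,I-\Gamma_2(t),\ \Gamma_1(t)\,].$$

*Then*

$$M_{t+1}=M_t+h_t\,\widehat{\mathbb E}_t\big[(y_t-C^\dagger Y)\,z_t^\top\big],\qquad M_tz_t=(\eta F)^{-1}\big(y_t-g_{\Gamma(t)}(x,y_t)\big).\tag{4}$$

With exact solves, the equilibrium equation becomes $M_tz_t=0$. Given the target states $C^\dagger Y$, the readout and the base step size therefore affect training only through $M_0$. Moreover,

$$\|M_0\|_F\le\frac{\|[\,I-\Gamma_2(0),\ \Gamma_1(0)\,]\|_F}{\eta\,\lambda_{\min}(F)}.\tag{5}$$

For $\eta\ge1/\lambda_{\min}(F)$, this bound is independent of $C$. Such a step size is at least $\kappa$ times the customary $1/\lambda_{\max}(F)$.

### 3.1 Linear models

Let $\phi(x,y)=x\in\mathbb R^p$, and let $X$ and $Y$ be square integrable with $\Sigma=\mathbb E[XX^\top]\succ0$. No relation between $X$ and $Y$ is assumed. The model computes $y_t=W_tx$ with $W_t=(I-\Gamma_2(t))^{-1}\Gamma_1(t)$. The risk $f(W)=\frac12\mathbb E|CWX-Y|^2$ is minimized at $\Xi=C^\dagger\,\mathbb E[YX^\top]\,\Sigma^{-1}$.

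**Theorem 2 (Condition-number-free convergence for linear DEQs).** *There is an absolute constant $c_0$ with the following property. Let $\beta\in(0,1)$ and $\tau\ge4+(2+4\|\Xi\|^2)\operatorname{tr}\Sigma$. Let $q\ge2$ be an upper bound on*

$$m,\quad p,\quad \tau,\quad \|\Xi\|_F,\quad \|\Sigma^{-1}\|,\quad 1/\beta.$$

*Run full-batch JFB with exact solves from $\Gamma(0)=0$, using any $\eta\ge1/\lambda_{\min}(F)$ and one cycle of linear decay of length $T\ge q^{c_0}$. Then all but at most $\beta T$ of the times $t<T$ satisfy*

$$\|W_t-\Xi\|_F\le\exp(-T/q^{c_0}).$$

Thus $q^{c_0}\log(e/\varepsilon)$ updates suffice for a uniformly chosen iterate to be $\varepsilon$-accurate with probability at least $1-\beta$. The covariance $\Sigma$ still affects the rate, but $\kappa$ does not. Taking $X\equiv1$ covers every full-rank least-squares problem $\min_y|Cy-Y|^2$.

To interpret the result, one can rewrite the update (see (10) below) as

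$$W_{t+1}=W_t-h_t\,A_{t+1}^{-1}\,F^{-1}\nabla f(W_t)\,(I+W_t^\top W_t),$$

where $\|A_{t+1}\|$ is bounded independently of $F$. The feedback matrix has acquired a factor of $F$, and the forward solve applies its inverse.

The proof is in Appendix B.4. A bound on the cumulative error shows that the dynamics are nearly linear and time-invariant on most time windows. On such a window, stable modes decay forward in time and unstable modes decay backward in time, so both are exponentially small at its center. Linear decay of the step size ensures that each mode is close to neutral only briefly.

### 3.2 Nonlinear vector-state models

We now allow nonlinear features and assume that the target is realizable.

**Assumption A.** There are $\Xi\in\mathbb R^{m\times p}$, $\gamma>0$, and a target $y_*(x)=\Xi\,\phi(x,y_*(x))$ such that, for all $x$ and $y$,

1. $\langle y-y_*(x),\ y-\Xi\phi(x,y)\rangle\ge\gamma\,|y-y_*(x)|^2$;
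2. $|y|^2+|\phi(x,y)|^2\le\frac\tau2\big(1+|y-y_*(x)|^2\big)$.

The first condition holds whenever $y\mapsto\Xi\phi(x,y)$ is $(1-\gamma)$-Lipschitz. It restricts only the target. The second holds for large enough $\tau$ if $\phi$ is uniformly Lipschitz in $y$ and $\phi(x,y_*(x))$ is bounded.

#### 3.2.1 Global convergence

Each batch may be any finite set of inputs, chosen adaptively. We assume that the noise $\nu=C^\dagger Y-y_*(x)$ has mean zero and second moment at most $\sigma^2$, conditionally on the past, the current inputs and states, and $\alpha_t$. When $\sigma=0$, a batch may also be any distribution of inputs. The solver may return any state with

$$|y_t-g_{\Gamma(t)}(x,y_t)|\le\eta\,\lambda_{\min}(F)\,\rho .$$

We measure the error by $R_t=\widehat{\mathbb E}_t|y_t-y_*|^2$.

**Theorem 3 (Global error bound).** *Suppose Assumption A holds, and put $\Lambda=\sqrt{m+\|\Xi\|_F^2}\,/\gamma$. For every initialization, every $\eta>0$, all $\alpha_t\in[1/2,1]$, and every $T$,*

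$$\mathbb E\sum_{t<T}\min\{R_t,1\}\le4\tau\Lambda^2+16\Lambda\|M_0\|_F+8\Lambda\sigma\sqrt{\tau T}+10\,(\Lambda^4\rho^2T)^{1/3}.$$

By (5), the first two terms are free of $\kappa$ once $\eta\ge1/\lambda_{\min}(F)$, and there is no upper limit on $\eta$. If $\sigma=\rho=0$, then $\sum_tR_t<\infty$, so the error of the last iterate tends to zero. A fixed solver tolerance contributes only $O(T^{-2/3})$ to the average error, and label noise contributes $O(T^{-1/2})$, even with a constant base step size.

The proof (Appendix A.2) compares two growth rates. Each update increases the correlation of $M_t$ with $[I,\Xi]$ in proportion to the error. With exact solves, each update is also orthogonal to $M_t$, which is the discrete form of the conservation law. Hence $\|M_t\|_F$ grows only like the square root of the cumulative error.

**Remark 4 (The dimension dependence is sharp).** Take $\phi\equiv1$, a unit target, $\tau=6$, $\Gamma(0)=0$, $\sigma=\rho=0$, and $\eta\ge1/\lambda_{\min}(F)$. The bound in Theorem 3 is then at most $40(m+1)$. Appendix A.3 gives a readout and target for which the sum over $t<m$ is at least $m/2$.

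#### 3.2.2 Exponential convergence

**Assumption B.** The map $\phi$ is bounded, and $\partial_y\phi$ is bounded and Lipschitz in $y$, uniformly in $x$. The target features $\phi_*=\phi(X,y_*(X))$ satisfy $\Sigma_*:=\mathbb E[\phi_*\phi_*^\top]\succ0$.

The last condition is the vector-state analogue of the identifiability condition of Dandapanthula and Ramdas (2025). We again write $W_t=(I-\Gamma_2(t))^{-1}\Gamma_1(t)$, so that exact solves satisfy $y_t=W_t\phi_t$.

**Theorem 5 (Condition-number-free convergence for nonlinear DEQs).** *There is an absolute constant $c_1$ with the following property. Suppose Assumptions A and B hold and $Y=Cy_*(X)$. Let $\beta\in(0,1)$, and let $q\ge2$ be an upper bound on*

$$m,\quad p,\quad\tau,\quad1/\gamma,\quad\|\Xi\|_F,\quad\|\Sigma_*^{-1}\|,\quad\|M_0\|_F,\quad1/\beta,$$

*and on $|\phi|$, $\|\partial_y\phi\|$, and the Lipschitz constant of $\partial_y\phi$. Put $Q=q^{c_1mp}$. Run full-batch JFB with exact solves and linear decay with $N\ge Q$ cycles of length $L\ge Q$. Then all but at most $\beta T$ of the times $t<T=NL$ satisfy*

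$$\|W_t-\Xi\|_F\le e^{-L/Q},\qquad \sup_x|y_t(x)-y_*(x)|\le q^2e^{-L/Q}.$$

With $N=\lceil Q\rceil$, accuracy $\varepsilon$ takes $O(Q^2\log(1/\varepsilon))$ updates. By (5), one value of $Q$ works for all readouts and all $\eta\ge1/\lambda_{\min}(F)$. Unlike the constant in Theorem 2, $Q$ is exponential in the dimension, because the linearized dynamics need not be symmetrizable. The proof is in Appendix B.5.

**Remark 6 (Descent is not the mechanism).** With exact solves, the proofs of Theorems 3 and 5 use only recursion (4). They remain valid if the backpropagated error $F(y_t-C^\dagger Y)$ is formed with any fixed invertible matrix in place of $F$. In particular, they remain valid if the sign of the update (1) is reversed.

## 4 Neumann approximations and the exact gradient

Let $p_k(u)=\sum_{j<k}u^j$ and $p_\infty(u)=(1-u)^{-1}$. For a linear DEQ, the $k$-term backward rule replaces $C^\top(Cy_t-Y)$ in (1) by $p_k(\Gamma_2^\top)\,C^\top(Cy_t-Y)$. JFB is the case $k=1$, and exact implicit differentiation is the case $k=\infty$.

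**Theorem 7 (Every other truncation depends on the condition number).** *Let $m=2$, $\phi\equiv1$, $C=\operatorname{diag}(\sqrt\kappa,1)$ with $\kappa\ge1$, and $\Gamma(0)=0$. Fix $\tau\ge6$. There is $c>0$, depending only on $\tau$, such that the following holds. For every $k\in\{2,3,\dots,\infty\}$, every $\eta>0$, and all $\alpha_t\in[1/2,1]$, the $k$-term rule with exact solves and noiseless labels satisfies*

$$R_t\ge1/4\qquad\text{for all }t\le c\sqrt\kappa$$

*for one of the targets $y_*=(1,0)$ and $y_*=(0,1)$. For $k=\infty$, this also holds without the cap.*

For comparison, take $\tau=6$ and any $\eta\ge1$. For either target and every $\kappa$, Theorem 3 shows that JFB has $R_t\ge1/4$ at fewer than $450$ times in total.

The proof is in Appendix C. A small step size is too slow in the flat direction. A large one inflates the relevant entry $a$ of $I-\Gamma_2$ in the steep direction, after which the effective step is proportional to $p_k(1-a)/a$. This has order $a^{-2}$ for the exact gradient, which overcompensates for the large step. It stays bounded away from zero for $2\le k<\infty$, which fails to compensate. Only JFB has the matching order $a^{-1}$.

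## 5 Conclusion

For DEQs with a linear feedback path, dropping the Jacobian gives the training dynamics a symmetry that the exact gradient lacks. This symmetry removes the readout's condition number from the number of updates. Together with the conservation law, it also gives global convergence for nonlinear vector-state models with inexact forward solves.

The results have several limits. The matrix $I-\Gamma_2=\eta FA_t$ can inherit the conditioning of $F$, and the trained map need not be contractive. The forward pass therefore generally requires a root finder, and we do not claim a faster least-squares solver than conjugate gradients. We also assume squared loss, a fixed injective readout, and a fixed feature map. The exponential bounds hold for most iterates and need not hold for the last one. It remains open whether the constant in Theorem 5 can be made polynomial, and whether the effect survives a trained readout.

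## Appendix A. Proofs of the global bounds

### A.1 Proof of Lemma 1

We have $C^\top(Cy_t-Y)=F(y_t-C^\dagger Y)$. By (1), the increment of $[I-\Gamma_2,\Gamma_1]$ is therefore $\eta h_tF\,\widehat{\mathbb E}_t[(y_t-C^\dagger Y)z_t^\top]$. Also $[I-\Gamma_2,\Gamma_1]\,z_t=y_t-g_\Gamma(x,y_t)$. Multiplying both identities by $(\eta F)^{-1}$ gives (4). $\square$

### A.2 Proof of Theorem 3

Write $e_t=y_t-y_*$, $M_*=[I,\Xi]$, and $S=\mathbb E\sum_{t<T}h_tR_t$. Assumption A2 gives $\widehat{\mathbb E}_t|z_t|^2\le\tau\max\{1,R_t\}$. Together with (2), this yields

$$h_t\,\widehat{\mathbb E}_t|z_t|^2\le\tau,\qquad h_tR_t\ge\tfrac12\min\{R_t,1\},\qquad h_t=\alpha_t\ \text{ if }R_t\le1.\tag{6}$$

Assumption A2 at $y=y_*$ gives $|y_*|^2\le\tau/2$. Hence $h_tR_t\le3\tau$, and $S$ is finite.

By (4), the increment is $\Delta M_t=h_t\widehat{\mathbb E}_t[(e_t-\nu)z_t^\top]$. Since $M_*z_t=y_t-\Xi\phi_t$, Assumption A1 gives $e_t^\top M_*z_t\ge\gamma|e_t|^2$. The noise term has conditional mean zero, so

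$$\mathbb E\langle M_T-M_0,\ M_*\rangle\ge\gamma S.\tag{7}$$

Next, (4) and the solver tolerance give $|M_tz_t|\le\rho$. Therefore

$$\mathbb E\langle M_t,\Delta M_t\rangle=\mathbb E\big[h_t\widehat{\mathbb E}_t[e_t^\top M_tz_t]\big]\le\rho\,\mathbb E\big[h_t\sqrt{R_t}\big].$$

By Cauchy–Schwarz and (6), $\|\Delta M_t\|_F^2\le\tau h_t\widehat{\mathbb E}_t|e_t-\nu|^2$. We expand $\|M_{t+1}\|_F^2$, sum over $t$, and use $h_t\le1$ to obtain

$$\mathbb E\|M_T\|_F^2\le\|M_0\|_F^2+\tau S+\tau\sigma^2T+2\rho\sqrt{TS}.\tag{8}$$

Since $\|M_*\|_F=\gamma\Lambda$, (7) and (8) imply

$$S\le\Lambda\Big(2\|M_0\|_F+\sqrt{\tau S}+\sigma\sqrt{\tau T}+\sqrt{2\rho}\,(TS)^{1/4}\Big).$$

Young's inequality gives

$$\Lambda\sqrt{\tau S}\le\frac S2+\frac{\tau\Lambda^2}2,\qquad\Lambda\sqrt{2\rho}\,(TS)^{1/4}\le\frac S4+\frac34\,(4\Lambda^4\rho^2T)^{1/3}.$$

Consequently,

$$S\le2\tau\Lambda^2+8\Lambda\|M_0\|_F+4\Lambda\sigma\sqrt{\tau T}+5(\Lambda^4\rho^2T)^{1/3}.\tag{9}$$

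The second inequality in (6) completes the proof. $\square$

### A.3 Proof of Remark 4

For a unit target, $1+|y|^2\le3(1+|y-y_*|^2)$, so Assumption A holds with $\tau=6$ and $\gamma=1$. The upper bound follows from $\Lambda^2=m+1$ and $\|M_0\|_F\le\sqrt m$.

For the lower bound we use the chain construction of Nesterov (2004). Let $(Cy)_1=y_1$ and $(Cy)_i=y_i-y_{i-1}$ for $i\ge2$, and take $y_*=m^{-1/2}(1,\dots,1)$. Then $F$ is tridiagonal, and $Fy_*$ is supported on the first coordinate.

By (1), the columns of $\Gamma_1(t)$ and $\Gamma_2(t)$ lie in the span of $\{F(y_s-y_*):s<t\}$. So does $y_t=\Gamma_1(t)+\Gamma_2(t)y_t$. By induction, $y_t$ is supported on the first $t$ coordinates. Hence $R_t\ge1-t/m$, and summing over $t<m$ gives the claim. $\square$

## Appendix B. Proofs of exponential convergence

In B.1–B.3 we work under the model assumptions of Theorem 5, with arbitrary $N$ and $L$ in (3). The letter $P$ denotes a quantity $q^{c}$, where the absolute constant $c$ may change from line to line. Since $\sigma=\rho=0$, (8) and (9) give

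$$S=\sum_{t<T}h_tR_t\le P,\qquad\max_{t\le T}\|M_t\|_F\le P.$$

We write

$$E_t=W_t-\Xi,\qquad D=I+\Xi\Xi^\top,\qquad V_t=M_tM_*^\top=A_t+B_t\Xi^\top .$$

Note that $W_t=A_t^{-1}B_t$. With $J=I-\Xi\,\partial_y\phi(X,y_*(X))$, define linear maps on $\mathbb R^{m\times p}$ by

$$\mathcal A_tE=V_tD^{-1}E,\qquad\mathcal LE=\mathbb E\big[J^{-1}E\,\phi_*\phi_*^\top\big]\,(I+\Xi^\top\Xi).$$

### B.1 Estimates near the target

**Lemma 8.** *The following hold.*

1. *$|e_t(x)|\le q^2\|E_t\|_F$ for every $x$. If $R_t\le1/(4q^3)$, then $\|E_t\|_F^2\le PR_t$.*
2. *$\|V_{t+1}-V_t\|_F\le Ph_tR_t$, and $\|A_t-V_tD^{-1}\|_F\le P\|E_t\|_F$.*
3. *$\mathcal L$ is well defined and invertible, and $\|\mathcal A_t\|,\|\mathcal L\|,\|\mathcal L^{-1}\|\le P$.*
4. *If $\|E_t\|_F\le1$, then $\|A_{t+1}(E_{t+1}-E_t)+h_t\mathcal LE_t\|_F\le P\|E_t\|_F^2$.*

*Proof.* Since $y_t=W_t\phi_t$ and $y_*=\Xi\phi_*$,

$$M_*z_t=E_t\phi_t=e_t-\Xi(\phi_t-\phi_*).$$

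In particular, $|M_*z_t|\le(1+q^2)|e_t|$.

*Part 1.* Assumption A1 gives $\gamma|e_t|\le|E_t\phi_t|$, which proves the first claim. For the second, write $E_t\phi_*=M_*z_t-E_t(\phi_t-\phi_*)$. Then

$$q^{-1/2}\|E_t\|_F\le\big(\mathbb E|E_t\phi_*|^2\big)^{1/2}\le\big(1+q^2+q\|E_t\|_F\big)\sqrt{R_t}.$$

When $R_t\le1/(4q^3)$, the last term is at most half the left side and can be absorbed.

*Part 2.* By (4), $V_{t+1}-V_t=h_t\,\mathbb E[e_t(M_*z_t)^\top]$, which gives the first bound. The second follows from $V_t=A_tD+A_tE_t\Xi^\top$.

*Part 3.* Letting $y\to y_*$ in Assumption A1 gives $v^\top Jv\ge\gamma|v|^2$ for all $v$. Thus $\|J^{-1}\|\le q$, and $u^\top J^{-1}u\ge\gamma|J^{-1}u|^2\ge|u|^2/P$ for all $u$. It follows that

$$\big\langle E,\ \mathbb E[J^{-1}E\phi_*\phi_*^\top]\big\rangle\ge\mathbb E|E\phi_*|^2/P\ge\|E\|_F^2/P.$$

Right multiplication by $I+\Xi^\top\Xi$ does not decrease norms, so $\|\mathcal L^{-1}\|\le P$. The other two bounds are immediate.

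*Part 4.* Let $G_t=\mathbb E[e_t\phi_t^\top]$. By (4), $A_{t+1}=A_t+h_tG_tW_t^\top$ and $B_{t+1}=B_t-h_tG_t$. Hence

$$A_{t+1}(E_{t+1}-E_t)=B_{t+1}-A_{t+1}W_t=-h_t\,G_t\,(I+W_t^\top W_t).\tag{10}$$

Taylor expansion of $\phi_t$ in the first display of this proof, together with part 1, gives $|Je_t-E_t\phi_*|\le P\|E_t\|_F^2$. So $G_t$ is within $P\|E_t\|_F^2$ of $\mathbb E[J^{-1}E_t\phi_*\phi_*^\top]$. Substituting this and $W_t=\Xi+E_t$ into (10) proves the claim. $\square$

### B.2 Decay at the center of a window

The next lemma is a weighted estimate of the type introduced by Combes and Thomas (1973). It requires neither stability of the recursion nor invertibility of $\mathcal A$.

**Lemma 9.** *Let $K\ge1$, and let $\mathcal A,\mathcal B$ be linear maps on a Euclidean space with $\|\mathcal A\|\le K$. Suppose $\|(\zeta\mathcal A-\mathcal B)^{-1}\|\le K$ for all complex $\zeta$ with $|\zeta|=1$. If $u_{-\ell},\dots,u_\ell$ satisfy*

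$$|\mathcal Au_{s+1}-\mathcal Bu_s|\le\frac{|u_s|+|u_{s+1}|}{12K},\qquad-\ell\le s<\ell,$$

*then $|u_0|\le2e^{-\ell/(8K^2)}\big(\sum_s|u_s|^2\big)^{1/2}$.*

*Proof.* Put $c=1/(8K^2)$ and $\chi_s=e^{c(\ell-|s|)}-1$. Let $v_s=\chi_su_s$ for $|s|\le\ell$, and $v_s=0$ otherwise. Since $\chi_{\pm\ell}=0$, the quantity $\mathcal Av_{s+1}-\mathcal Bv_s$ vanishes unless $-\ell\le s<\ell$. In that range it equals

$$\chi_s(\mathcal Au_{s+1}-\mathcal Bu_s)+(\chi_{s+1}-\chi_s)\,\mathcal Au_{s+1}.$$

We have $\chi_s\le2(\chi_{s+1}+1)$ and $|\chi_{s+1}-\chi_s|\le2c(\chi_{s+1}+1)$. Therefore

$$|\mathcal Av_{s+1}-\mathcal Bv_s|\le\frac{|v_s|}{12K}+\Big(\frac1{6K}+\frac1{4K}\Big)\big(|v_{s+1}|+|u_{s+1}|\big).$$

Parseval's identity and the resolvent bound give

$$\|v\|_{\ell^2}\le K\,\big\|(\mathcal Av_{s+1}-\mathcal Bv_s)_s\big\|_{\ell^2}\le\tfrac12\big(\|v\|_{\ell^2}+\|u\|_{\ell^2}\big).$$

Thus $\|v\|_{\ell^2}\le\|u\|_{\ell^2}$, and $e^{c\ell}|u_0|=|v_0|+|u_0|\le2\|u\|_{\ell^2}$. $\square$

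### B.3 Reduction to a resolvent bound

Call a time $t$ *$K$-regular* if

$$\big\|\big((\zeta-1)\mathcal A_t+\alpha_t\mathcal L\big)^{-1}\big\|\le K\qquad\text{for all }|\zeta|=1.$$

**Lemma 10.** *Let $P_0=q^c$ for any sufficiently large absolute constant $c$. Let $K\ge P_0$, $\delta=1/(P_0K)$, and $L\ge\delta^{-3}$. Then all but at most $\beta T/2$ of the $K$-regular times satisfy*

$$\|E_t\|_F\le\exp\big(-\delta^3L/(16K^2)\big).$$

*Proof.* Put $\ell=\lfloor\delta^3L\rfloor$, so that $\ell\ge1$ and $\ell\ge\delta^3L/2$. Call $t$ *quiet* if the window $[t-\ell,t+\ell]$ lies within one cycle and $\sum_{|s-t|\le\ell}h_sR_s\le\delta^2$. Each time belongs to at most $2\ell+1$ windows. For $P_0$ large enough, the number of times that are not quiet is thus at most

$$2\ell N+(2\ell+1)S/\delta^2\le(2\delta^3+3\delta S)\,T\le\beta T/2.$$

Let $t$ be quiet and $K$-regular, and let $s$ range over its window. By (6), $\sum_sR_s\le2\delta^2$ and $h_s=\alpha_s$. Parts 1 and 2 of Lemma 8 then give

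$$\sum_s\|E_s\|_F^2\le P\delta^2,\qquad\|A_s-V_tD^{-1}\|_F\le P\delta.$$

By (3), $|\alpha_s-\alpha_t|\le\delta$. Whenever $s$ and $s+1$ are both in the window, part 4 of Lemma 8 yields

$$\|\mathcal A_t(E_{s+1}-E_s)+\alpha_t\mathcal LE_s\|_F\le P\delta\,\big(\|E_s\|_F+\|E_{s+1}\|_F\big).$$

These quantities $P$ do not depend on $P_0$, so $P\delta\le1/(12K)$ for $P_0$ large enough. Lemma 9 applies with $\mathcal A=\mathcal A_t$ and $\mathcal B=\mathcal A_t-\alpha_t\mathcal L$. It gives

$$\|E_t\|_F\le2P\delta\,e^{-\ell/(8K^2)}\le e^{-\ell/(8K^2)}.\qquad\square$$

It remains to show that most times are regular. We use two elementary facts. First, for $\mu\in\mathbb C$, $\alpha\in[1/2,1]$, and $|\zeta|=1$,

$$|(\zeta-1)\mu+\alpha|\ge\big||\mu|-|\alpha-\mu|\big|=\frac{\alpha\,|\alpha-2\operatorname{Re}\mu|}{|\mu|+|\alpha-\mu|}\ge\frac{|\alpha-2\operatorname{Re}\mu|}{4|\mu|+2}.\tag{11}$$

Second, put $n=mp$ and $\Delta=\beta/(32n)$. By (3), an open interval of length $2\Delta$ contains $\alpha_t$ for at most $4\Delta L+2$ times in each cycle. If $L\ge16n/\beta$, then

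$$n\,(4\Delta L+2)\le\beta L/4.\tag{12}$$

### B.4 Proof of Theorem 2

Since $z_t$ is linear in $X$, recursion (4) and the cap depend on the data only through $\Sigma$ and $\Xi$. We may therefore assume that $Y=C\,\Xi X$ and $|X|^2=\operatorname{tr}\Sigma$. To arrange the latter, let $X$ be $\sqrt{\operatorname{tr}\Sigma}$ times the $j$th unit eigenvector of $\Sigma$ with probability $\lambda_j(\Sigma)/\operatorname{tr}\Sigma$.

On the support of this distribution, Assumptions A and B hold with $\gamma=1$. Also $\|M_0\|_F\le\sqrt m$. Hence B.1–B.3 apply with the given $q$, with $N=1$ and $L=T$.

Here $V_0=(\eta F)^{-1}$ and $V_{t+1}-V_t=h_t\,\mathbb E[e_te_t^\top]\succeq0$. Thus $D^{-1/2}V_tD^{-1/2}$ is symmetric, and its ordered eigenvalues $a_i(t)\in[0,P]$ are nondecreasing in $t$.

Since $J=I$, we have $\mathcal LE=E\,\Sigma(I+\Xi^\top\Xi)$. Change variables to $U=D^{-1/2}E\,\Sigma^{1/2}$, a transformation with condition number at most $P$. Then $\mathcal A_t$ becomes left multiplication by $D^{-1/2}V_tD^{-1/2}$. The map $\mathcal L$ becomes right multiplication by the symmetric matrix $\Sigma^{1/2}(I+\Xi^\top\Xi)\Sigma^{1/2}$, whose eigenvalues $\omega_j$ lie in $[1/P,P]$.

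In an orthonormal basis for $U$, the map $(\zeta-1)\mathcal A_t+\alpha_t\mathcal L$ is therefore diagonal, with entries

$$\omega_j\big((\zeta-1)\,a_i(t)/\omega_j+\alpha_t\big).$$

By (11), there is $K=q^{O(1)}$ with $K\ge P_0$ such that $t$ is $K$-regular whenever

$$|\alpha_t-2a_i(t)/\omega_j|\ge\Delta\qquad\text{for all }i,j.$$

Fix a pair $(i,j)$, and suppose this inequality fails at two times $s<t$. Since $a_i$ is nondecreasing, $0\le\alpha_s-\alpha_t<2\Delta$. The pair thus excludes at most $4\Delta T+2$ times. By (12), at most $\beta T/4$ times fail to be $K$-regular. Lemma 10 completes the proof, because $K$ and $1/\delta$ are both $q^{O(1)}$. $\square$

### B.5 Proof of Theorem 5

The matrices $V_t$ need no longer be symmetric or increasing. We use their bounded total variation instead.

Fix a cycle with first time $s$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\mathcal N=\mathcal L^{-1}\mathcal A_s$. By Lemma 8, $\|\mathcal N\|\le P$. By (12), all but at most $\beta L/4$ times $t$ in the cycle satisfy $|\alpha_t-2\operatorname{Re}\mu_i|\ge\Delta$ for every $i$. At these times, (11) gives

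$$\big|\det\big((\zeta-1)\mathcal N+\alpha_tI\big)\big|\ge P^{-n}\qquad\text{for }|\zeta|=1.$$

Every invertible $n\times n$ matrix $H$ satisfies $\|H^{-1}\|\le\|H\|^{n-1}/|\det H|$. Hence there is $K=q^{O(n)}$ with $K\ge P_0$, independent of the cycle, such that at these times

$$\big\|\big((\zeta-1)\mathcal A_s+\alpha_t\mathcal L\big)^{-1}\big\|\le K/2\qquad\text{for }|\zeta|=1.\tag{13}$$

Let $\delta=1/(P_0K)$. Call a cycle *calm* if the sum of $h_tR_t$ over it is at most $\delta$. In a calm cycle, Lemma 8 gives $2\|\mathcal A_t-\mathcal A_s\|\le P\delta\le1/K$ for $P_0$ large enough. A perturbation of this size at most doubles the inverse in (13). So every time in a calm cycle that satisfies (13) is $K$-regular.

At most $S/\delta$ cycles are not calm, and this is at most $\beta N/4$ once $N\ge4S/(\beta\delta)$. Altogether, at most $\beta T/2$ times fail to be $K$-regular.

Choose $c_1$ so that

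$$Q\ge\max\big\{16K^2\delta^{-3},\ 4S/(\beta\delta),\ 16n/\beta\big\}.$$

Lemma 10 then gives $\|E_t\|_F\le e^{-L/Q}$ for all but at most $\beta T$ times. Part 1 of Lemma 8 gives the bound on the states. $\square$

## Appendix C. Proof of Theorem 7

Let the target be the $i$th coordinate vector. Only the $i$th entry $b$ of $\Gamma_1$ and the $(i,i)$ entry $a$ of $I-\Gamma_2$ change during training. Put $w=b/a$ and $s=\eta F_{ii}$. Then $(a_0,b_0)=(1,0)$, $R_t=(w_t-1)^2$, and

$$a_{t+1}=a_t+u_tw_t,\qquad b_{t+1}=b_t-u_t,\qquad u_t=s\,h_t\,p_k(1-a_t)\,(w_t-1),$$

where $h_t=\alpha_t\min\{1,\tau/(1+w_t^2)\}$. Since $R_0=1$, by decreasing $c$ we may assume that $\kappa$ is large in terms of $\tau$. All implied constants below depend only on $\tau$.

**Small steps.** Suppose $\eta\le\kappa^{-1/2}$. Take $i=2$, so that $s\le\kappa^{-1/2}$. As long as $|a_t-1|\le1/4$ and $|b_t|\le1/4$, we have $|w_t|\le1/3$ and $|p_k(1-a_t)|\le4/3$, and hence $|u_t|\le2s$. These conditions therefore persist for all $t\le1/(8s)$. Thus $R_t\ge4/9$ for $t\le\sqrt\kappa/8$.

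**Large steps.** Suppose $\eta>\kappa^{-1/2}$. Take $i=1$, so that $s>\sqrt\kappa$. Since $p_k(0)=1$, the first step gives $a_1=1$ and $w_1=b_1=\alpha_0s$. In particular, $R_1\ge1/4$. The cap is active at the second step, and

$$u_1=\frac{\alpha_1\tau}{\alpha_0}+O(1/s),\qquad w_2=\frac{w_1-u_1}{1+u_1w_1}=\frac{\alpha_0}{\alpha_1\tau}+O(1/s).$$

The main term lies in $[1/(2\tau),1/3]$. So $w_2$ lies in the interval $\mathcal I=[1/(4\tau),1/2]$, at distance $\Omega(1)$ from its endpoints.

With $\mathrm i=\sqrt{-1}$ and $v_t=u_t/a_t$, the recursion reads

$$a_{t+1}+\mathrm ib_{t+1}=(a_t+\mathrm ib_t)(1-\mathrm iv_t).$$

The modulus of $a_t+\mathrm ib_t$ is thus nondecreasing, and it is at least $s/2$ for $t\ge1$. Its argument $\psi_t$ satisfies $w_t=\tan\psi_t$ and $\psi_{t+1}=\psi_t-\arctan v_t$.

Suppose that $t\ge2$ and that $\psi_t\in\arctan\mathcal I$ modulo $\pi/2$. Then $w_t\in\mathcal I$ or $-1/w_t\in\mathcal I$. In both cases,

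$$\tfrac12\le|w_t-1|=O(1),\qquad h_t=\Omega(1),\qquad|a_t|=\Omega(s).$$

If $k=\infty$, then $|v_t|=O(s/a_t^2)=O(1/s)$. If $2\le k<\infty$, then $|a_t|\ge3$ gives

$$\frac{|p_k(1-a_t)|}{|a_t|}=\frac{|1-(1-a_t)^k|}{a_t^2}\ge\frac{(|a_t|-1)^2-1}{a_t^2}\ge\frac13,$$

so $|v_t|=\Omega(s)$. In either case, $\arctan v_t$ is within $O(1/s)$ of a multiple of $\pi/2$.

By induction, $\psi_t$ remains in $\arctan\mathcal I$ modulo $\pi/2$ for $\Omega(s)$ steps. Throughout this time the iterates are well defined and $R_t\ge1/4$. Since $s>\sqrt\kappa$, this proves the claim for the capped rules.

Finally, let $k=\infty$ and remove the cap. The argument for small steps is unchanged. For large steps, $u_1=\alpha_1s(w_1-1)$, which gives $w_2=O(1/s)$. As long as $|w_t|\le1/2$, we again have $|a_t|=\Omega(s)$ and $|v_t|=O(1/s)$. Hence $|w_t|\le1/2$ for $\Omega(s)$ further steps. $\square$
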